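# Entropic Causal Inference: Identifiability for Quantized Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic causal inference orients two categorical variables by asking which direction needs less randomness. Its guarantees for Shannon entropy concern uniformly random mechanisms with very little noise. Its results on the Tübingen benchmark, however, come from quantized continuous data, which those guarantees do not cover. We prove that on such data the method recovers the direction of additive noise models, although the coupling it computes ignores the order of the bins. With plain quantization, it identifies every identifiable smooth model with Gaussian noise or a linear mechanism. For heavy-tailed noise and for generic noise, it succeeds for every smooth mechanism and cause. With dithered quantization, it identifies every identifiable additive noise model, assuming only a noise moment and a growth bound on the mechanism. The results hold for the greedy coupling algorithm run on samples, and they extend to causal graphs.

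## 1 Introduction

Deciding from observational data whether $X$ causes $Y$ requires an assumption that breaks the symmetry between the two variables. For real-valued data, a standard choice is the *additive noise model* (ANM), $Y=f(X)+E$ with $E\perp X$ [6, 13]. For categorical data addition has no meaning. There, Kocaoglu et al. [7] proposed to fit $Y=f(X,E)$ and $X=g(Y,\tilde E)$ with the least possible exogenous entropy, and to compare the total entropies $H(X)+H(E)$ and $H(Y)+H(\tilde E)$.

Compton et al. [2] proved the first identifiability theorem for Shannon entropy in this framework. It applies to a uniformly random $f$ on $n$ states with $H(E)=O(1)$, a bound later relaxed to $o(\log\log n)$ [3]. Both [7] and [2] also run the method on the mostly continuous Tübingen pairs after binning, and [2] leaves the choice of quantization open. Binned data lie far outside the theory. The mechanism is highly structured, and bins of width $1/n$ give the noise an entropy of $\log n+O(1)$.

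To see why the method might still work, consider a finely binned ANM. The distributions $p(Y|x)$ are nearly shifts of one another, so one exogenous variable generates all of them with almost no waste. Classical identifiability theorems say that the distributions $p(X|y)$ are usually not shifts of one another. This is not enough for us. Entropy is blind to every permutation of the bins, so the method can also be fooled when the $p(X|y)$ are arbitrary rearrangements of one another. *How much of the identifiability of additive noise models survives when the labels are erased?*

We show that nearly all of it survives, and that dithering recovers the rest. Our contributions are as follows.

- For plain quantization of smooth models, we find all exceptions when the noise is Gaussian or the mechanism is linear. They are exactly the models that are unidentifiable even with the labels. For heavy-tailed or generic noise there are no exceptions (Theorem 1).
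- For dithered quantization, we show that the conditionals are rearrangements of one another if and only if an ANM exists. This holds for arbitrary distributions (Theorem 2).
- We deduce that greedy entropic inference from samples is consistent (Theorems 3 and 4). We also show that minimizing total entropy, as suggested for many variables in [2], recovers a causal order (Corollary 1).

**Notation:** Logarithms are natural. For a set $A\subseteq\mathbb R$, $|A|$ is its Lebesgue measure. Smooth means $C^\infty$. An ANM from $X$ to $Y$ is *identifiable* if there is no representation $X=g(Y)+\tilde E$ with $\tilde E\perp Y$.

## 2 Related Work

Minimizing exogenous entropy is equivalent to finding a minimum entropy coupling of the conditional distributions, and [7] gave a greedy algorithm for this problem. Our lower bound on couplings uses the information-spectrum idea of Shkel and Yadav [14]. To our knowledge, no consistency result was known for this method on quantized ANMs.

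Identifiability of ANMs is due to [13, 6], and Zhang and Hyvärinen [15] list the smooth exceptions. Kpotufe et al. [8] prove consistency of a score built from the entropies of regression residuals. The resemblance to entropic causality is noted in [2]. That score searches only over additive explanations in the wrong direction, whereas a coupling searches over all functions $g(Y,\tilde E)$.

The closest idea is the uniform channel model of Figueiredo and Oliveira [4], in which the conditional distributions are permutations of one another. They show that on a fixed finite alphabet, the models that are uniform in both directions have measure zero. That result does not decide any particular continuous model. The local part of our proof holds the coefficients of a Laplace-type expansion constant, a technique used to classify exact saddlepoint approximations [1].

## 3 Identifiability for Quantized Variables

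For discrete variables, $H(X)+H(E)=H(X,Y)+[H(E)-H(Y|X)]$. The total entropy criterion therefore picks the direction with the smaller *excess entropy* $H(E)-H(Y|X)$. We first find a lower bound on the excess that survives as the bins shrink.

For densities $p,q$ on $\mathbb R$, let
$$d(p,q)=\int_0^\infty\Big|\,|\{p>z\}|-|\{q>z\}|\,\Big|\,dz .$$
This is a pseudometric, and $d(p,q)\le\|p-q\|_1\le2$. We call $p$ and $q$ *equimeasurable* if $d(p,q)=0$.

**Lemma 1.** *Let $P,Q$ be finitely supported distributions on bins of width $\delta$, with histogram densities $p,q$. If variables with laws $P$ and $Q$ are both functions of a discrete $\tilde E$, then*
$$2H(\tilde E)-H(P)-H(Q)\ge \tfrac12 d(p,q).$$

If $T$ has conditional densities given $U$, let $U'$ be an independent copy of $U$ and define
$$\Gamma(T|U)=\tfrac14\,\mathbb E\,d\big(p(\cdot|U),p(\cdot|U')\big).$$
Section 4 shows that the excess entropy vanishes in the direction of an ANM and is asymptotically at least $\Gamma$ in any direction. Our task is thus to prove $\Gamma(X|Y)>0$.

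**Assumption 1 (smooth ANM).** $Y=f(X)+E$, where $X$ and $E$ are independent with densities $e^{-V}$ and $e^{-G}$. The functions $f,V,G$ are smooth on $\mathbb R$, $f$ is not constant, and $V,G\to\infty$ at $\pm\infty$.

Let $s_0$ be the largest global mode of the noise density.

**Theorem 1 (Plain quantization).** *There is a universal nonzero polynomial $\mathcal P$ in nine variables such that, under Assumption 1, each of the following implies $\Gamma(X|Y)>0$.*

- *(a) $E$ is Gaussian, and $f$ is not affine or $X$ is not Gaussian.*
- *(b) $f$ is affine, $X$ and $E$ are not both Gaussian, and there is no $\gamma\ne0$ for which $e^{\gamma f(X)}$ and $e^{-\gamma E}$ are both gamma distributed.*
- *(c) $G'(s)\to0$ as $s\to+\infty$ or as $s\to-\infty$.*
- *(d) $G'(s)\to\pm\infty$ as $s\to\pm\infty$, and $f$ is not monotone.*
- *(e) $\mathcal P\big(G''(s_0),\dots,G^{(10)}(s_0)\big)\ne0$.*

Parts (a) and (b) are sharp, because the excluded models have an ANM in both directions [15]. Part (c) covers Student and Cauchy noise. Part (e) says that if the Taylor coefficients of $G$ at the mode avoid one fixed hypersurface, then *every* mechanism and *every* cause is identified. No part of the model is drawn at random.

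**Proof Sketch of Theorem 1.** The full proof is in Appendix B. Suppose that all the $p(\cdot|y)$ are equimeasurable.

1. Their critical values can be read from the lengths of their level sets, so these values do not depend on $y$.
2. Hence the pieces of a level set cannot drift apart as $y$ varies. Sending $y\to\pm\infty$ gives (c) and (d).
3. The modes are nondegenerate, and expanding around them gives quantities that are constant in $y$.
4. We solve the resulting differential equations for (a) and (b), and eliminate $f$ and $V$ from them for (e).

Erasing the labels can create ambiguities that the ANM does not have. Let $X>0$ have density proportional to $x^2e^{-x^2}$, let $E$ have density $\exp(s-e^s)$, and let $Y=2\log X+E$. Then
$$p(x|y)\propto\exp\big(-(x-e^{y/2}/x)^2\big),\qquad x>0 .$$
These densities have the same support and different modes, so the ANM is identifiable. Yet $\{x>0:|x-c/x|\le z\}$ has length $z$ for every $c>0$, so they are equimeasurable.

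A change in the quantizer removes all such ambiguities. Before binning the candidate effect, add an independent *dither*
$$D=\sigma Z+\lambda B,$$
where $Z$ is standard normal and $B$ is an independent standard exponential. The parameters $\sigma,\lambda>0$ are drawn once from any density, and may be arbitrarily small.

**Theorem 2 (Dithered quantization).** *Let $(U,T)$ have any distribution on $\mathbb R^k\times\mathbb R$. For almost every $(\sigma,\lambda)$, we have $\Gamma(T+D|U)=0$ if and only if $T=g(U)+\tilde E$ for some measurable $g$ and some $\tilde E\perp U$.*

## 4 Quantization with a Finite Number of Samples

Take $N$ i.i.d. samples of $(U,T)\in\mathbb R^k\times\mathbb R$, and quantize each coordinate with bin width $\delta=N^{-\beta}$. Let $N_c$ be the number of samples in cell $c$ of $U$, and let $\hat P_c$ be the empirical distribution of the bin of $T$ among them. As in [2, Theorem 4], we discard poorly sampled conditionals. Fix $L=L_N\to\infty$ with $L=N^{o(1)}$, and *retain* $c$ if $c\subseteq[-L,L]^k$ and $N_c\ge N\delta^k/L$.

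The greedy algorithm of [7] finds the largest remaining entry of each distribution and outputs the smallest of these as an atom. It subtracts the atom from each of these entries and repeats. Let $\mathcal A$ be the entropy of the greedy coupling of the retained $\hat P_c$, or of any coupling with smaller entropy. Define
$$\hat\Delta(T|U)=\sum_{c\text{ retained}}\frac{N_c}{N}\big(\mathcal A-H(\hat P_c)\big).$$
If no cell is discarded, comparing $\hat\Delta(Y|X)$ with $\hat\Delta(X|Y)$ is exactly the total entropy criterion.

**Assumption 2.** $\mathbb E|E|^\eta<\infty$ for some $\eta>0$, and the Lipschitz constant of $f$ on $[-L_N,L_N]^k$ is $N^{o(1)}$.

The choice $L_N=\sqrt{\log N}$ covers every $f$ whose derivative grows at most exponentially. Any locally Lipschitz $f$ is covered if $L_N$ grows slowly enough.

**Theorem 3.** *Let $0<\beta<1/(k+1)$.*

- *(i) If $T$ has conditional densities given $U$, then $\hat\Delta(T|U)\ge\Gamma(T|U)-o_P(1)$.*
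- *(ii) Let $T=f(U)+E$ with $E\perp U$ satisfy Assumption 2, and let $E$ have a density of bounded variation. Then $\hat\Delta(T|U)\le N^{-\Omega(1)}$ with probability $1-O(1/N)$.*

The density of $E+D$ always has bounded variation, because $D$ has a Gaussian component. Theorems 1–3 therefore give our main result.

**Theorem 4 (Finite sample identifiability).** *Let $Y=f(X)+E$ with $E\perp X$ satisfy Assumption 2, and let $0<\beta<1/2$.*

- *(i) In each case of Theorem 1, if the noise density has bounded variation, then*
$$\mathbb P\big(\hat\Delta(Y|X)<\hat\Delta(X|Y)\big)\to1 .$$
- *(ii) If the ANM is identifiable, then for almost every $(\sigma,\lambda)$,*
$$\mathbb P\big(\hat\Delta(Y+D|X)<\hat\Delta(X+D|Y)\big)\to1 .$$

In (ii), neither $X$ nor $E$ needs a density.

For a fixed number $m$ of variables, choose an order $\pi$ that minimizes the total excess $\sum_{i\ge2}\hat\Delta(X_{\pi(i)}|X_{\pi(1)},\dots,X_{\pi(i-1)})$.

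**Corollary 1 (Graphs).** *Let $X_j=f_j(\mathrm{Pa}_j)+E_j$ on a DAG, with independent noises. Suppose that each equation satisfies Assumption 2 and that $0<\beta<1/m$. The following hold with probability tending to one.*

- *(i) Suppose that all noise densities are as in Assumption 1 and have bounded variation, and that each $f_j$ is smooth and depends on every parent. Suppose that at each non-source node, either $E_j$ satisfies (c) or (e), or $E_j$ is Gaussian and $f_j$ is not affine in any single parent. Then $\pi$ is a topological order.*
- *(ii) If the target of each term is dithered, then for almost every $(\sigma,\lambda)$ the distribution has an ANM representation in the order $\pi$.*

## 5 Discussion

Our results complement those of [2, 3], which concern random categorical mechanisms. We analyze the total entropy criterion, and make no claim about comparing the exogenous entropies alone.

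The classification for plain quantization is not complete. Under Assumption 1, we do not know whether an identifiable model outside cases (a)–(e) can have $\Gamma(X|Y)=0$. The polynomial $\mathcal P$ is obtained by elimination, and we have not computed it. The dithered method has neither limitation. Finally, the guarantees are asymptotic. The sample size needed depends on $\Gamma$, which can be small, and we report no experiments.

## 6 Conclusion

A method designed for unordered categories is consistent for large classes of additive noise models once the data are finely binned. With dither, it is consistent for every identifiable additive noise model that meets mild moment and growth conditions.

---

# Supplementary Material

## A Proof of Lemma 1

Let $A\sim P$ and $A'\sim Q$ be functions of $\tilde E$. The probability of the realized value of $\tilde E$ is at most $\min\{P(A),Q(A')\}$. Hence
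$$2H(\tilde E)-H(P)-H(Q)\ge\mathbb E\,|\log P(A)-\log Q(A')| .$$
Let $\Phi(z)=\int_0^z\operatorname{sign}(|\{p>\zeta\}|-|\{q>\zeta\}|)\,d\zeta$ and $\chi(z)=\Phi(z)/z$. Then
$$d(p,q)=\int\Phi(p)-\int\Phi(q)=\mathbb E\big[\chi(P(A)/\delta)-\chi(Q(A')/\delta)\big].$$
Since $|z\chi'(z)|\le2$, the function $\chi$ is 2-Lipschitz in $\log z$. The claim follows. ∎

## B Proof of Theorem 1

Suppose that $\Gamma(X|Y)=0$. We show that none of (a)–(e) holds. We use Sard's theorem [11]: the critical values of a smooth function on $\mathbb R$ form a null set.

**Step 1. Normalization.** By dominated convergence, $y\mapsto p(\cdot|y)$ is continuous in $L^1$. Since $Y$ has full support, *all* the $p(\cdot|y)$ are equimeasurable. Put
$$W(x,y)=V(x)+G(y-f(x)),\qquad K(y)=\min_xW(x,y),\qquad R=W-K .$$
The sublevel sets of $W$ are compact, so $K$ is continuous and tends to $\infty$ at $\pm\infty$. The maximum of $p(\cdot|y)$ is $e^{-K(y)}/p_Y(y)$, and it does not depend on $y$. Hence $p_Y\propto e^{-K}$, and
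$$\ell(r)=|\{x:R(x,y)\le r\}|$$
does not depend on $y$. It is finite, and it tends to $\infty$ with $r$.

If an independent sum has the law of a translate of one summand, then the other summand is constant. This follows by dividing characteristic functions near $0$. Consequently,
$$K(y)-G(y-t)\text{ is not constant in }y,\text{ for any }t.\tag{1}$$

**Step 2. Critical values.**

**Lemma 2.**

- *(i) The set $\mathcal C$ of critical values of $R(\cdot,y)$ is closed, null, and independent of $y$. In particular, a continuous function from an interval into $\mathcal C$ is constant.*
- *(ii) For each $r$ there is $M(r)$ such that, for all $y$, $R(\cdot,y)\le M(r)$ on the convex hull of $\{R(\cdot,y)\le r\}$. This hull thus has length at most $\ell(M(r))$.*
- *(iii) $f'\ne0$ at every critical point of $R(\cdot,y)$.*

*Proof.* (i) If $r$ is a regular value, its level set is finite and $\ell(r+h)-\ell(r-h)=O(h)$. If $r$ is critical, Taylor's theorem gives $\ell(r+h)-\ell(r-h)=\Omega(\sqrt h)$. So $\ell$ determines $\mathcal C$. The set is closed because sublevel sets are compact, and null by Sard's theorem.

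(ii) Increase $r$ so that it is positive and regular. By compactness and the implicit function theorem, the endpoints of the hull are continuous in $y$. The maximum of $R(\cdot,y)$ on the hull is then continuous and lies in the null set $\mathcal C\cup\{r\}$. So it is constant.

(iii) We have $R_x=V'-f'G'$. If $f'(x)=0$ at a critical point, then $V'(x)=0$, and $x$ is critical for every $y$. By (i), $R(x,\cdot)$ is constant, which contradicts (1). ∎

**Step 3. Tails: parts (c) and (d).** For (c), assume by symmetry that $G'\to0$ at $+\infty$. Then $W(x,y)-G(y)\to V(x)$ locally uniformly as $y\to\infty$. Take a compact interval $J$ whose interior contains all global minimizers of $V$. For large $y$, $\min_JR(\cdot,y)$ is attained in the interior, so it is constant by Lemma 2(i). Hence $R(\cdot,y)\to V+c$ locally uniformly, for some constant $c$.

By Lemma 2(ii), each sublevel set of $R(\cdot,y)$ stays in a fixed compact set as $y\to\infty$. Therefore
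$$|\{V+c<r\}|\le\ell(r)\le|\{V+c\le r\}| ,$$
and $p_X$ is equimeasurable with every $p(\cdot|y)$. It follows that
$$\mathbb E\int\big(p(x|Y)-p_X(x)\big)^2dx=\mathbb E\int p(x|Y)^2dx-\int p_X^2=0 .$$
So $X\perp Y$, which forces $f$ to be constant, a contradiction.

For (d), by symmetry we may take $x_1<x_2<x_3$ with $f(x_2)>\max\{f(x_1),f(x_3)\}$. As $y\to\infty$, we have $R(x_i,y)-R(x_2,y)\to\infty$ for $i=1,3$. The minimum of $R(\cdot,y)$ on $J=[x_1,x_3]$ is thus eventually interior, and equal to a constant $c$. For $r>c$, the hull in Lemma 2(ii) meets $J$, and for large $y$ it contains neither $x_1$ nor $x_3$. So $\ell(r)\le|J|$ for all $r$, a contradiction.

**Step 4. The modes.**

**Lemma 3.** *Every global minimizer of $R(\cdot,y)$ has $R_{xx}>0$. The number of minimizers does not depend on $y$, and locally they are smooth functions $x_i(y)$. The function $K$ is smooth, with $K'(y)=G'(y-f(x_i(y)))$ for each $i$.*

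*Proof.* Choose $A>0$ with $K(\pm A)>K(0)+1$, and a regular value $\theta$ of $G'$ with $|\theta|A<1$. Then $K(y)-\theta y$ has a local minimum at some $y_1\in(-A,A)$. For any minimizer $x$ of $W(\cdot,y_1)$, the point $(x,y_1)$ is a local minimum of $W-\theta y$ in both variables. There $G'=\theta$, so $G''\ne0$. By Lemma 2(iii), $W_{xy}=-f'G''\ne0$. The Hessian is positive semidefinite, so $W_{xx}>0$.

All minimizers at $y_1$ are thus nondegenerate, and $\ell(r)=O(\sqrt r)$ as $r\downarrow0$. A degenerate minimizer at any $y$ would give $\ell(r)/\sqrt r\to\infty$, so there is none. By the implicit function theorem, each minimizer continues smoothly as a critical point. Its value remains $0$ by Lemma 2(i). By compactness, there are no other minimizers for nearby $y$. The formula for $K'$ follows by differentiating $K(y)=W(x_i(y),y)$. ∎

Let $y_0$ be the largest global minimizer of $K$. Since $\arg\min K=f(\arg\min V)+\arg\min G$, every minimizer $x$ of $R(\cdot,y_0)$ satisfies
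$$y_0-f(x)=s_0.\tag{2}$$

**Step 5. Conserved quantities.** Let $\rho,w$ be smooth near $0$, and write $\rho_j=\rho^{(j)}(0)$. Suppose that $\rho_0=\rho_1=0<\rho_2$, and that $\ell(r)=\int_{\{\rho\le r\}}w(u)\,du$ for small $r$. Substitute $\zeta=u\sqrt{2\rho(u)/u^2}$. By Lagrange inversion [12], the Taylor coefficient of $\zeta^n$ in $\int_0^{u(\zeta)}w$ is $\frac1n[u^{n-1}]\,w(u)(2\rho(u)/u^2)^{-n/2}$, where $[u^i]$ extracts a Taylor coefficient. The odd part of this function is $\ell(\zeta^2/2)/2$ for $\zeta>0$. Hence the numbers
$$I_j=[u^{2j}]\;w(u)\big(2\rho(u)/u^2\big)^{-j-1/2}\tag{3}$$
are determined by $\ell$, and *do not depend on $y$*.

If the minimizer $x(y)$ is unique, we take $w=1$ and $\rho(u)=R(x(y)+u,y)$. Then $I_0=\rho_2^{-1/2}$ is constant, and a rescaling makes $\rho_2=1$. The binomial series gives
$$24I_1=5\rho_3^2-3\rho_4,\tag{4}$$
$$3456I_2=-24\rho_6+168\rho_3\rho_5+105\rho_4^2-630\rho_3^2\rho_4+385\rho_3^4.\tag{5}$$

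**Step 6. Gaussian noise: part (a).** Affine changes of $X$ and $Y$ preserve equimeasurability, so let $G(s)=s^2/2+\text{const}$. By (d), $f$ is monotone, and we may take it nondecreasing. By Lemma 3, all minimizers at a given $y$ have the same value of $f$. By Lemma 2(iii), the minimizer $x(y)$ is therefore unique.

Where $f'>0$, we have
$$R_x=f'(x)\,(h(x)-y),\qquad h=f+V'/f' .$$
Thus $h(x(y))=y$, and $h$ maps the open interval $J=x(\mathbb R)$ bijectively onto $\mathbb R$. The normalization $\rho_2=1$ says that $f'h'=1$ on $J$. Let $\tau=f''/f'$. Differentiating $R_x$ gives $\rho_3=\tau$ and $\rho_4=2\tau'+\tau^2$. By (4), $2\tau^2-6\tau'$ is constant. In terms of $\psi=(f')^{-1/3}$, there is a constant $c$ such that
$$\psi''=c\,\psi,\qquad h'=\psi^3\qquad\text{on }J .$$
Solutions $\psi$ are bounded on bounded intervals, and $h$ is onto, so $J=\mathbb R$. Since $\psi>0$ and $\int\psi^3$ diverges at both ends, there are two possibilities.

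If $\psi$ is constant, then $f$, $h$ and $V'=f'(h-f)$ are affine. This is the linear Gaussian model.

Otherwise $\psi=A_1e^{\kappa x}+A_2e^{-\kappa x}$ with $A_1,A_2,\kappa>0$. Then $f$ has finite limits $f_\pm$ at $\pm\infty$, and $R_x\to\pm1/(3\kappa)$ as $x\to\pm\infty$. For $r>0$, the set $\{R\le r\}$ is an interval $[x_-,x_+]$ whose endpoints move with velocities
$$\partial_yx_\pm=-\frac{R_y}{R_x}=\frac{f(x_\pm)-f(x(y))}{R_x(x_\pm,y)} .$$
These velocities are equal, because the length is constant. Letting $r\to\infty$ gives $f(x(y))=(f_++f_-)/2$ for every $y$. This is impossible, since $f$ and $x(\cdot)$ are injective.

**Step 7. Affine mechanisms: part (b).** We may take $f(x)=x$. By (2) and Lemma 3, the minimizer $x(y)$ is unique. Put
$$s(y)=y-x(y),\quad a=V''(x(y)),\quad b=G''(s(y)),\quad\theta=V'(x(y))=G'(s(y))=K'(y).$$
Rescale $X$ and $E$ together so that $\rho_2=a+b=1$. Differentiating in $y$ gives
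$$dx/dy=b=1-V''(x),\qquad ds/dy=a=1-G''(s).$$
Both equations are autonomous. If $b$ or $a$ vanished once, then $x(y)$ or $s(y)$ would be constant. Then $p_Y$ would be a translate of $p_E$ or $p_X$, which Step 1 excludes. Since $a,b\ge0$ at $y_0$, both are positive everywhere, and $d\theta/dy=ab>0$.

*The function $a(\theta)$ is affine.* Write $a_i=d^ia/d\theta^i$, $z=a-b$ and $v=za_2$. We have $\rho_j=V^{(j)}+(-1)^jG^{(j)}$, $d/dx=a\,d/d\theta$ and $d/ds=b\,d/d\theta$. These give
$$\rho_3=a_1,\qquad\rho_4=a_1^2+v,\qquad\rho_5=a_1^3+4a_1v+\tfrac{1+3z^2}{4}a_3,$$
$$\rho_6=a_1^4+11a_1^2v+\tfrac{1+3z^2}{4}(4a_2^2+7a_1a_3)+\tfrac{1+z^2}{2}za_4 .$$
By (4), $2a_1^2-3v=C$ is constant. Suppose that $a_2\not\equiv0$, and work on an interval where $a_1,a_2,z\ne0$. Differentiating twice, with $dz/d\theta=2a_1$, gives
$$za_3=-\tfrac23a_1a_2,\qquad za_4=-\tfrac23a_2^2-\tfrac83a_1a_3 .$$
In particular $dv/d\theta=\frac43a_1a_2\ne0$, and $v^3/z^2$ is a nonzero constant $C'$. Recall that $a_1^2=(C+3v)/2$. Up to added polynomials in $v$,
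$$\rho_3\rho_5\equiv-\frac{a_1^2v}{6z^2},\qquad\rho_6\equiv\frac{\frac23v^2-\frac5{18}a_1^2v}{z^2}.$$
The other terms of (5) are polynomials in $v$. So
$$3456I_2\equiv-\frac{16v^2+\frac{64}3a_1^2v}{z^2}=-C'\Big(\frac{48}{v}+\frac{32C}{3v^2}\Big).$$
Thus $I_2$ is a rational function of $v$ with a pole at $0$, and it cannot be constant while $v$ varies. This contradiction shows that $a=\alpha+\gamma\theta$, where $\alpha\in(0,1)$ is the value of $a$ at $y_0$.

If $\gamma=0$, then $x(y)$ and $s(y)$ cover $\mathbb R$, and both $X$ and $E$ are Gaussian. Otherwise, reflect both variables so that $\gamma>0$. From $da/dy=\gamma a(1-a)$, the function $a$ increases from $0$ to $1$. Also $da/dx=\gamma a$ and $db/ds=-\gamma b$. After translating $X$ and $E$, we have $a=e^{\gamma x}$ and $b=e^{-\gamma s}$. So $x(y)$ increases over $(-\infty,0)$ and $s(y)$ over $(0,\infty)$. On these half-lines, $V$ and $G$ equal
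$$V_0(x)=\frac{e^{\gamma x}}{\gamma^2}-\frac{\alpha x}{\gamma}+\text{const},\qquad G_0(s)=\frac{e^{-\gamma s}}{\gamma^2}+\frac{(1-\alpha)s}{\gamma}+\text{const}.$$
These are the potentials of the gamma pair in (b). It remains to extend the equalities to all of $\mathbb R$.

*Extension.* Let $u_*\ge0$ be the supremum of the $u$ such that $V=V_0$ on $(-\infty,u]$ and $G=G_0$ on $[-u,\infty)$. Suppose that $u_*<\infty$. For all $y$ and all $u\le u_*$,
$$R(x(y)+u,y)=\varphi(u):=(e^{\gamma u}-1-\gamma u)/\gamma^2.\tag{6}$$
Let $r_*=\inf(\mathcal C\setminus\{0\})\in(0,\infty]$. Every component of $\{R(\cdot,y)<r_*\}$ contains a critical point, which must be $x(y)$. So this set is an interval on which $R$ strictly decreases and then strictly increases.

Suppose first that $\varphi(u_*)<r_*$. Since $x(y_0)<0<s(y_0)$, equation (6) holds at $y_0$ up to some $u_1>u_*$ with $\varphi(u_1)<r_*$. Hence $\ell(r)=|\{\varphi\le r\}|$ for $r\le\varphi(u_1)$. For every $y$, (6) gives the left endpoints of these sublevel intervals, and $\ell$ gives their lengths. So (6) holds up to $u_1$ for every $y$. Letting $y\to\infty$ gives $V=V_0$ on $(-\infty,u_1)$. Letting $y\to-\infty$ gives $G=G_0$ on $(-u_1,\infty)$. This contradicts the choice of $u_*$.

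Suppose instead that $\varphi(u_*)\ge r_*$. Then $r_*\in\mathcal C$, and $\{R<r_*\}$ is the strip $\{(x,y):\varphi(x-x(y))<r_*\}$. For each $y$ there is a critical point $\tilde x$ at level $r_*$. By (6), it lies outside the closed strip. So $(\tilde x,y)$ is a local minimum of $R$ in both variables, and
$$V'(\tilde x)=G'(y-\tilde x)=K'(y)=V'(x(y)).$$
By Lemma 2(ii), $|\tilde x-x(y)|$ is bounded. For very negative $y$, both points lie in $(-\infty,0)$, where $V'$ is injective. This is again a contradiction. Hence $u_*=\infty$.

**Step 8. Generic noise: part (e).** We will make $G''$ a factor of $\mathcal P$, so assume $G''(s_0)>0$. By (2) and Lemma 3, for $y$ near $y_0$ all minimizers share the noise value $s(y)=(G')^{-1}(K'(y))$, using the local inverse at $s_0$. They therefore share $t(y)=f(x_i(y))=y-s(y)$.

Near $x_i(y_0)$, write $V=F_i\circ f$. Then $F_i'(t(y))=G'(s(y))$, which gives $dt/dy=G''/(F_i''+G'')>0$. Since $F_i(t(y))=K(y)-G(s(y))$, all the $F_i$ agree near $t(y_0)$ with one function $F$. Let $\bar w(t)$ be the sum of $1/|f'|$ over the corresponding local preimages of $t$. Step 5 applies with
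$$\rho(u)=F(t+u)+G(s-u)-K(y),\qquad w(u)=\bar w(t+u).$$
Put $a=F''(t)$, $b=G''(s)$, $S=a+b>0$ and $\theta=K'(y)$. Then $\bar w=I_0\sqrt S$ and $d\theta/dy=ab/S$. As $y_0$ is the largest minimizer of $K$, there are intervals arbitrarily near $y_0$ on which $a\ne0$. On such an interval we use $\theta$ as the variable, so that $d/dt=a\,d/d\theta$ and $d/ds=b\,d/d\theta$. Derivatives of $a$, $b$ and $I_j$ below are in $\theta$.

By (3), $I_j/I_0$ is a universal polynomial in $a,b$ and their derivatives of order at most $2j$, divided by a power of $S$. Derivatives of order $2j$ enter only through
$$\frac{w^{(2j)}(0)}{w(0)}=\frac{a^{2j}S^{(2j)}}{2S}+\cdots,\qquad\rho_{2j+2}=a^{2j}a^{(2j)}+b^{2j}b^{(2j)}+\cdots .$$
Therefore
$$\frac{I_j}{I_0}=\frac{j\,a^{2j}a^{(2j)}+\big((j+1)a^{2j}-b^{2j}\big)b^{(2j)}}{(2j)!\,(2j+2)\,S^{j+1}}+\text{terms of lower order}.\tag{7}$$
After shrinking the interval, either $a\ne b$ throughout or $a\equiv b$.

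Suppose that $a\ne b$. Let $\xi=(a,a',a'',b,b',b'',b''',b^{(4)})\in\mathbb R^8$. The equations $I_1'=I_1''=0$ express $a'''$ and $a^{(4)}$ rationally in $\xi$. The equations $I_1'''=I_2'=0$ are linear in $(a^{(5)},b^{(5)})$. Up to a nonzero factor, their determinant is
$$a^2(3a^4-b^4)-2a^4(2a^2-b^2)=-a^2(a^2-b^2)^2\ne0 .$$
So $\xi'$ is a universal rational function of $\xi$, whose denominators are products of $a$, $S$ and $a-b$. Since $G''=b$ and $d/ds=b\,d/d\theta$, the nine quantities $G'',\dots,G^{(10)}$ are also such functions of $\xi$. Nine rational functions of eight variables are algebraically dependent. Hence $\mathcal P_1(G'',\dots,G^{(10)})=0$ for a universal nonzero polynomial $\mathcal P_1$.

Suppose that $a\equiv b$. By (7), $I_1'=0$ expresses $b'''$ rationally in $(b,b',b'')$. The same argument gives a universal nonzero $\mathcal P_2$ with $\mathcal P_2(G'',\dots,G^{(5)})=0$.

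The product $\mathcal P=G''\,\mathcal P_1\mathcal P_2$ vanishes at points arbitrarily near $s_0$. By continuity it vanishes at $s_0$. ∎

## C Proof of Theorem 2

The main step is the following lemma. It is related to the question of [5] whether the minimum mean-square error in Gaussian noise determines a law up to shift and reflection. Our hypothesis is stronger than the one in that question. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density.

**Lemma 4.** *Let $\mu,\nu$ be probability measures on $\mathbb R$. If $u=\mu*\phi_\sigma$ and $v=\nu*\phi_\sigma$ are equimeasurable for uncountably many $\sigma$, then $\mu$ is a translate of $\nu$ or of its reflection.*

*Proof.* Let $A_1,\dots,A_j$ be i.i.d. from $\mu$, with average $\bar A$. Then
$$\int u^j=j^{-1/2}(2\pi\sigma^2)^{-(j-1)/2}\;\mathbb E\exp\Big(-\sum_i\frac{(A_i-\bar A)^2}{2\sigma^2}\Big).$$
This is analytic in $\sigma>0$, so $\int u^j=\int v^j$ for all $j\ge1$ and all $\sigma$. These integrals are the moments of the image of the measure $u\,dx$ under $u$, which has bounded support. Hence $u$ and $v$ are equimeasurable for all $\sigma$.

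Let $\Phi$ be smooth and vanish near $0$. Differentiate $\int\Phi(u)=\int\Phi(v)$ in $\sigma^2$, use the heat equation, and integrate by parts. This gives
$$\int\Phi''(u)\,u'^2=\int\Phi''(v)\,v'^2.\tag{8}$$

As $\sigma\to\infty$, the function $\sigma u(\sigma x)=\mathbb E\,\phi_1(x-A_1/\sigma)$ converges to $\phi_1$ uniformly, together with its derivative. The same holds for $v$. Fix a large $\sigma$. For each $z\in(0.1/\sigma,0.3/\sigma)$, the equation $u=z$ then has exactly two solutions, with slopes $\alpha_1(z)>0$ and $-\alpha_2(z)<0$. Define $\tilde\alpha_1,\tilde\alpha_2$ in the same way for $v$. Equimeasurability and (8) give, respectively,
$$\frac1{\alpha_1}+\frac1{\alpha_2}=\frac1{\tilde\alpha_1}+\frac1{\tilde\alpha_2},\qquad\alpha_1+\alpha_2=\tilde\alpha_1+\tilde\alpha_2 .$$
The two pairs thus have the same sum and product, so $(\alpha_1-\tilde\alpha_1)(\alpha_1-\tilde\alpha_2)=0$. Both factors are analytic in $z$, so one of them vanishes identically. On an interval, $u$ is therefore a translate of $v$ or of $v(-\,\cdot)$. By analyticity, the same holds on $\mathbb R$. Dividing Fourier transforms by that of $\phi_\sigma$ finishes the proof. ∎

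Now let $\mu,\nu$ not be translates, and let $\mu_\lambda,\nu_\lambda$ be their convolutions with the law of $\lambda B$. These are not translates either, because the characteristic function $(1-i\lambda\omega)^{-1}$ has no zeros. If $\mu_\lambda$ is a translate of the reflection of $\nu_\lambda$, then for some $c$ and all small $\omega$,
$$\hat\mu(\omega)/\hat\nu(-\omega)=\exp\big(ic\omega-2i\arctan(\lambda\omega)\big).$$
The cubic term of the exponent determines $\lambda$, so this happens for at most one $\lambda$. By Lemma 4, the dithered densities of $\mu$ and $\nu$ are equimeasurable only for a null set of $(\sigma,\lambda)$.

Let $\mu_u$ be the law of $T$ given $U=u$, and let $g(u)$ be its smallest median. If $\mu_U$ and $\mu_{U'}$ are almost surely translates, then $T-g(U)$ is independent of $U$. So if no additive representation exists, they fail to be translates with positive probability. By Fubini's theorem, $\Gamma(T+D|U)>0$ for almost every $(\sigma,\lambda)$. Conversely, an additive representation makes the dithered conditionals translates of one another, so that $\Gamma(T+D|U)=0$. ∎

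## D Proof of Theorem 3

**Part (i).** Let $\hat p_c$ be the histogram density of $\hat P_c$. Write $c(u)$ for the cell containing $u$, and put $p_i=p(\cdot|U_i)$. Each term $\mathcal A-H(\hat P_c)$ is nonnegative, so Lemma 1 gives
$$\hat\Delta\ge\frac12\sum_{c,c'\text{ retained}}\frac{N_cN_{c'}}{N^2}\big(2\mathcal A-H(\hat P_c)-H(\hat P_{c'})\big)\ge\frac14\sum_{c,c'\text{ retained}}\frac{N_cN_{c'}}{N^2}\,d(\hat p_c,\hat p_{c'}).$$
Let $\zeta_N$ be the fraction of samples in discarded cells. By the triangle inequality and $d\le2$,
$$\hat\Delta\ge\frac1{4N^2}\sum_{i,j}d(p_i,p_j)-\frac1{2N}\sum_i\|\hat p_{c(U_i)}-p_i\|_1-\zeta_N.\tag{9}$$
The first term has a bounded kernel and tends to $\Gamma(T|U)$ in probability.

Fix $A>0$, and let $M\le2A/\delta+2$ be the number of bins that meet $[-A,A]$. For large $N$,
$$\mathbb E\,\zeta_N\le\mathbb P(\|U\|_\infty>A)+(M\delta)^k/L .$$
Since $A$ is arbitrary, $\zeta_N\to0$ in probability.

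The middle term of (9) is the error of a conditional histogram (see also [9]). Let $\bar p_c$ be the histogram density of the true law of $T$ given $U\in c$. Averaging over grid cells is a contraction on $L^1(P_U\otimes dt)$. It converges to the identity on continuous compactly supported functions, and these are dense. So $\mathbb E\|\bar p_{c(U)}-p(\cdot|U)\|_1\to0$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\|\hat p_c-\bar p_c\|_1\,\big|\,N_c\big]\le\sqrt{M/N_c}+2\,\mathbb P(|T|>A\mid U\in c).$$
Apply this to the $M^k$ cells that meet $[-A,A]^k$, and use the bound $2$ elsewhere:
$$\mathbb E\sum_c\frac{N_c}N\|\hat p_c-\bar p_c\|_1\le\sqrt{M^{k+1}/N}+2\,\mathbb P(|T|>A)+2\,\mathbb P(\|U\|_\infty>A).$$
Let $N\to\infty$ and then $A\to\infty$. Since $(k+1)\beta<1$, the middle term of (9) tends to $0$ in probability.

**Part (ii).** We find one vector of mass close to $1$ that lies below a shift of every retained distribution.

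Let $q$ be the noise density, and let $\Lambda$ be the sup-norm Lipschitz constant of $f$ on $[-L,L]^k$. For a retained cell with center $u_c$, put $j_c=\lfloor f(u_c)/\delta\rfloor$. Condition on $U_1,\dots,U_N$. The samples in $c$ are then independent, and each has $\lfloor T/\delta\rfloor=j_c+j$ with probability at least
$$\nu_j=\delta\inf\{q(s):|s-j\delta|\le(\Lambda+1)\delta\}.$$
Let $\kappa=(1-(k+1)\beta)/2$ and $\mathcal J=\{j:|j|\delta\le N^\kappa\}$, so that $\#\mathcal J\le3N^{\kappa+\beta}\le3N$. Every point lies in at most $2\Lambda+3$ of the windows defining the $\nu_j$. Writing $\mathrm{TV}(q)$ for the total variation of $q$, we get
$$\sum_{j\in\mathcal J}\nu_j\ge1-\mathbb P(|E|>N^\kappa-\delta)-(2\Lambda+3)\,\delta\,\mathrm{TV}(q)=1-N^{-\Omega(1)}.$$

Put $N_0=N\delta^k/L$ and $\mu_j=\max\{0,\nu_j-\sqrt{6\nu_j\log N/N_0}\}$ for $j\in\mathcal J$. By the Chernoff bound, each inequality $\hat P_c(j_c+j)\ge\mu_j$ fails with probability at most $N^{-3}$. So all of them hold with probability at least $1-3/N$. By Cauchy–Schwarz,
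$$\sum_{j\in\mathcal J}(\nu_j-\mu_j)\le\sqrt{6\,\#\mathcal J\,\log N/N_0}\le N^{-\kappa/2+o(1)}.$$
Hence $\mu$ has mass $1-\varepsilon$ with $\varepsilon\le N^{-\Omega(1)}$.

Before its $i$-th step, the greedy algorithm has changed at most $i-1$ entries of each distribution. Its $i$-th atom is therefore at least the $i$-th largest entry of $\mu$. It produces at most $N$ atoms, because each step sets a nonzero entry to zero.

Thus, after relabeling, the vector of greedy atoms and every retained $\hat P_c$ have the form $(1-\varepsilon)\bar\mu+\varepsilon Q$. Here $\bar\mu=\mu/(1-\varepsilon)$, and $Q$ has at most $N$ atoms. The entropy of such a mixture lies between $(1-\varepsilon)H(\bar\mu)$ and $(1-\varepsilon)H(\bar\mu)+\varepsilon\log N+H(\varepsilon,1-\varepsilon)$. Therefore
$$\hat\Delta\le\varepsilon\log N+H(\varepsilon,1-\varepsilon)\le N^{-\Omega(1)}.\qquad∎$$

## E Proof of Corollary 1

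By Theorem 3(ii), the score of a topological order tends to $0$. By Theorem 3(i), an order that has a term with $\Gamma>0$ has a score bounded away from $0$ with probability tending to one. There are finitely many orders, so part (ii) follows from Theorem 2.

For part (i), we reduce to two variables, following the conditioning idea of [10]. Let $\pi$ be an order that is not topological. Let $v=\pi(i)$ be the last node in $\pi$ that has a child earlier in $\pi$. The set $A=\{\pi(1),\dots,\pi(i)\}$ then contains the parents of all its members. Fix a topological order of $A$, and let $c$ be the last child of $v$ in it. Let $S$ be the set of nodes before $c$ in that order, other than $v$.

The factors of the density of $X_A$ that contain $x_v$ involve only $x_v$, $x_c$ and $x_S$. Hence
$$p(x_v\mid x_{A\setminus v})=p(x_v\mid x_c,x_S).$$
Choose $x_S$ so that $f_c$ is not constant in $x_v$, and in the Gaussian case not affine in $x_v$. Given $X_S=x_S$, the density of $X_v$ is a translate of its noise density times bounded, smooth, positive factors. So the pair $(X_v,X_c)$ satisfies Assumption 1, with noise $E_c$.

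By Theorem 1, two values of $x_c$ give conditionals that are not equimeasurable. The conditional density is continuous in $L^1$ as a function of $x_{A\setminus v}$, and $X_{A\setminus v}$ has full support. Therefore $\Gamma(X_v|X_{A\setminus v})>0$. ∎
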